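# “Plus/minus the learning rate” Without the Eigenvalue Condition: SGD Inference in Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a central limit theorem for stochastic gradient descent (SGD) in well-specified likelihood models of fixed dimension whose Fisher information may be singular. The parameters need not be identifiable, and the true parameters need not form a manifold. Besides standard smoothness and moment conditions, we assume that the Kullback–Leibler risk is analytic, and we condition on the run staying bounded and reaching the optimal risk. Let $\psi$ be a smooth target that can be estimated at the root-$N$ rate, locally uniformly, and whose gradient stays away from zero. Then the interval $\psi(\theta_N)\pm z_{\alpha/2}\sqrt{\gamma_N/2}\,\|\nabla\psi(\theta_N)\|$ has asymptotically exact coverage for every learning rate $\gamma_n=\gamma_1n^{-a}$ with $\gamma_1>0$ and $0<a\le1/2$. The result covers the predictions of neural networks with analytic activations and bounded inputs. A family of two-parameter models shows that the exponent $1/2$ cannot be increased, and that iterate averaging does not restore the root-$N$ rate.

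## 1 Introduction

Stochastic gradient descent is the standard way to fit neural networks, factorization models and latent variable models. These models are typically *singular*. Many parameter values describe the same distribution, the set of such values has crossings and cusps, and the rank of the Fisher information varies along it (Watanabe, 2009). Likelihood asymptotics then break down (Fukumizu, 2003). The usual confidence intervals based on SGD lose their justification too, since they rely on an invertible Hessian.

Concretely, let $(Y_n,X_n)$ be i.i.d., where $Y$ given $X$ has density $f(y\mid x,\theta_\star)$ for some $\theta_\star\in\mathbb R^p$. Write $\ell(\theta;y,x)=-\log f(y\mid x,\theta)$. The excess risk and the set of true parameters are

$$L(\theta)=\mathrm E[\ell(\theta;Y,X)-\ell(\theta_\star;Y,X)],\qquad \Theta_\star=\{\theta:L(\theta)=0\}.\tag{1}$$

One-pass SGD uses each observation once:

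$$\theta_n=\theta_{n-1}-\gamma_n\nabla\ell(\theta_{n-1};Y_n,X_n).\tag{2}$$

Chee, Kim and Toulis (2023) proposed reading the standard error of $\theta_N$ off the learning rate. Their intervals are $\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma_N}$, with $\gamma_n=\gamma_1/n$. They are asymptotically conservative if $\gamma_1\ge1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue of the Fisher information.

No learning rate meets this condition in a singular model. However, the interval itself contains no matrix, so it still makes sense when $\lambda_{\min}=0$. We ask whether the learning rate remains a valid measure of uncertainty in that case.

### 1.1 Contributions

We show that it does, for well-specified models with analytic risk, on the event that SGD stays bounded and $L(\theta_n)\to0$. If the learning rate decays slowly enough, then

$$\theta_N=\theta_N^\circ+\sqrt{\gamma_N/2}\;W_N,$$

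where $W_N$ is asymptotically standard normal and $\theta_N^\circ$ has excess risk $o_P(\gamma_N)$ (Theorem 3.2). This leads to the interval

$$C_N(\psi)=\psi(\theta_N)\pm z_{\alpha/2}\sqrt{\gamma_N/2}\;\|\nabla\psi(\theta_N)\|.\tag{3}$$

Its conditional coverage tends to $1-\alpha$ for every *estimable* target $\psi$ whose gradient stays away from zero (Corollary 3.3). The predictions of analytic networks with bounded inputs are estimable (Theorem 5.1).

The eigenvalue condition is replaced by a condition on the decay of $\gamma_n\asymp n^{-a}$. We need $a<1/(2\beta)$, where $\beta$ is the Łojasiewicz exponent of $L$. Every analytic risk has $\beta<1$, so $a=1/2$ always qualifies, whatever the value of $\gamma_1$.

The resulting width is of order $N^{-1/4}$. Theorem 3.5 shows that, for these schedules, neither the last iterate nor the averaged iterate achieves a better exponent across all analytic models.

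Section 2 gives the assumptions and reviews earlier work. Section 3 states the main results, Section 4 describes the procedure, and Section 5 treats neural networks. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(\theta,r)$ for a closed ball, and $z_{\alpha/2}$ for the upper $\alpha/2$ normal quantile. Gradients are taken in $\theta$. The symbol $\mathrm E$ refers to the true distribution, and $\mathrm E_\theta$ to the model at $\theta$. We set $F(\theta)=\mathrm E[\nabla\ell(\theta;Y,X)\nabla\ell(\theta;Y,X)^\top]$.

## 2 Setup and Related Work

### 2.1 One neuron too many: A motivating example

Consider the model $Y\sim N(u+v\tanh(wX),1)$, with $\theta=(u,v,w)$ and $X$ uniform on $[-1,1]$. Suppose that the true regression function is zero. Then $\Theta_\star=\{u=0,\ vw=0\}$ is a cross. The Fisher information has rank two on the arms and rank one at the center.

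The weights $v$ and $w$ have no true values, but the prediction at each input does. An error bar for that prediction should be valid whether SGD settles on an arm or at the center. Any network that is wider than necessary has singularities of this kind.

### 2.2 Assumptions and background results

The recursion (2) starts from a fixed point at a fixed time $n_0\ge0$, and uses

$$\gamma_n=\gamma_1n^{-a}(1+\log n)^{-b},\qquad \gamma_1>0,\quad 0<a<1,\quad b\ge0.\tag{4}$$

**Assumption 1.** The loss $\ell$ is finite and $C^2$ in $\theta$. The risk $L$ is $C^3$, with $\nabla L=\mathrm E\nabla\ell$ and $\nabla^2L=\mathrm E\nabla^2\ell$. At every $\theta$, the information identity $\mathrm E_\theta\nabla^2\ell(\theta)=\mathrm E_\theta[\nabla\ell(\theta)\nabla\ell(\theta)^\top]$ holds. Each moment of $\|\nabla\ell(\theta)\|$ and $\|\nabla^2\ell(\theta)\|$, under both $\mathrm E$ and $\mathrm E_\theta$, is bounded on compact sets of $\theta$.

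Assumption 1 is in force throughout. The next assumption concerns a compact set $K$ and an exponent $\beta\in[1/2,1)$.

**Assumption 2.** Every point of $K\cap\Theta_\star$ has a neighborhood on which, for some constant $C$,

$$L(\theta)^\beta\le C\|\nabla L(\theta)\|.\tag{5}$$

If $L$ is real-analytic, then Assumption 2 holds for every compact $K$, with some $\beta<1$ depending on $K$. This is the gradient inequality of Łojasiewicz (1965). When the Fisher information is nonsingular on $\Theta_\star$, one can take $\beta=1/2$.

A nonconvex run may diverge or end in a poor local minimum. We therefore work on the events

$$\Omega_K=\{\theta_n\in K\text{ for all large }n,\ L(\theta_n)\to0\},\qquad \Omega_\infty=\Big\{\sup_n\|\theta_n\|<\infty,\ L(\theta_n)\to0\Big\}.\tag{6}$$

Neither event requires the iterates to converge.

### 2.3 Related work

Asymptotic normality at a nondegenerate minimum is classical (Fabian, 1968; Polyak and Juditsky, 1992). Pelletier (1998) proves it conditionally on convergence. Batch means (Chen et al., 2020) and random scaling (Lee et al., 2022) build on this theory. It has also long been known that the stationary covariance is isotropic when the noise covariance is proportional to a nonsingular Hessian (Widrow et al., 1976; Jastrzębski et al., 2017). Chee et al. (2023) turned this phenomenon into an inference method.

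The closest limit theorem to ours is that of Dereich and Kassing (2019) for averaged SGD. It assumes that the minimizers form a manifold, with a Hessian that is nondegenerate in all normal directions. Li, Wang and Arora (2022) describe the motion along such a manifold. This geometry has $\beta=1/2$ and excludes the center of the cross in Section 2.1.

For general $\beta$, Tadić (2015) and Dereich and Kassing (2021) prove convergence of the iterates. Fatkhullin et al. (2022) and Weissmann et al. (2024) obtain excess risk of order about $n^{-1/(4\beta-1)}$. These results allow general noise, but give no limit distribution. Zhang, Mao and Mukherjee (2026) find scaling limits at flat minima, on scales larger than $\sqrt\gamma$. Larsson (2026) studies general analytic potentials under isotropic Langevin noise. Gradient noise in a well-specified model behaves differently, because it degenerates together with the Hessian.

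Universal inference (Wasserman et al., 2020) gives conservative confidence sets in singular models by sample splitting. An interval for $\psi$ then requires profiling the likelihood. We know of no earlier central limit theorem for SGD that covers arbitrary analytic singularities.

### 2.4 The need for a finer analysis

The usual analysis bounds the expected change of $L$ in one step by $-\gamma_n\|\nabla L\|^2+C\gamma_n^2$. Under (5), these terms balance at $L\approx\gamma_n^{1/(2\beta)}$, which is far above $\gamma_n$ when $\beta>1/2$. For (3) to be valid, the systematic part of the excess risk must be far *below* $\gamma_n$.

Fluctuations alone typically make $L(\theta_n)$ of order $\gamma_n$, so $L(\theta_n)$ is the wrong quantity to follow. We follow the smallest risk in a ball around $\theta_n$ of radius about $\sqrt{\gamma_n}$.

## 3 Inference With One-Pass SGD in Singular Models

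The idea is as follows. Along an eigenvector of $F$ with eigenvalue $\lambda$, both the noise variance and the curvature are close to $\lambda$. Over steps whose learning rates sum to $s$, the accumulated variance is about $(\gamma/2)(1-e^{-2\lambda s})$. This is at most $\gamma/2$, however small $\lambda$ is.

The iterate therefore stays within about $\sqrt\gamma$ of a deterministic path. At that scale, a quadratic approximation of $L$ has gradient error about $\gamma$. Descent continues until the gradient is this small, and (5) then gives a risk of about $\gamma^{1/\beta}\ll\gamma$. Our first theorem makes this precise.

**Theorem 3.1.** *Suppose that Assumption 2 holds and $a<1/(2\beta)$. There is $\varepsilon\in(0,1)$ such that, almost surely on $\Omega_K$, for all large $N$,*

$$\min\Big\{L(\theta):\|\theta-\theta_N\|\le336\sqrt{p\gamma_N\log N}\Big\}\le\gamma_N^{1+\varepsilon}.$$

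Let $\Omega_0$ be an event of positive probability, determined by the data sequence. We call it *admissible* in either of two cases:

1. $L$ is real-analytic, $a\le1/2$, and $\Omega_0\subseteq\Omega_\infty$.
2. Assumption 2 holds, $a<1/(2\beta)$, and $\Omega_0\subseteq\Omega_K$.

**Theorem 3.2.** *Let $\Omega_0$ be admissible, and let $\zeta\sim N_p(0,I)$ be independent of the data. There are random vectors $W_N$, depending on $\zeta$ and the first $N$ observations, such that the following hold under $P(\cdot\mid\Omega_0)$.*

*(i) $W_N$ is asymptotically standard normal and asymptotically independent of $\theta_N$. That is, for every bounded continuous $\phi$,*
$$\mathrm E[\phi(\theta_N,W_N)-\phi(\theta_N,\zeta)\mid\Omega_0]\to0.$$

*(ii) The point $\theta_N^\circ=\theta_N-\sqrt{\gamma_N/2}\,W_N$ satisfies $L(\theta_N^\circ)=o_P(\gamma_N)$.*

The vector $\zeta$ only fills in the directions in which the model is nearly flat. It plays no role in the procedure.

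We call a $C^1$ function $\psi:\mathbb R^p\to\mathbb R$ *estimable* if, on each compact set, $|\psi(\theta)-\psi(\theta_\star)|\le C\sqrt{L(\theta)}$ for some $C$.

**Corollary 3.3.** *Let $\Omega_0$ be admissible and $\psi$ estimable. Under $P(\cdot\mid\Omega_0)$,*

$$\psi(\theta_N)-\psi(\theta_\star)=\sqrt{\gamma_N/2}\;\nabla\psi(\theta_N)^\top W_N+o_P(\sqrt{\gamma_N}),\tag{7}$$

$$L(\theta_N)=\frac{\gamma_N}{4}\,W_N^\top F(\theta_N)W_N+o_P(\gamma_N).\tag{8}$$

*If also $\liminf_N\|\nabla\psi(\theta_N)\|>0$ on $\Omega_0$, then*

$$\lim_{N\to\infty}P\big(\psi(\theta_\star)\in C_N(\psi)\mid\Omega_0\big)=1-\alpha.$$

The next result shows that the conditioning is not vacuous, even at the most singular points of $\Theta_\star$.

**Proposition 3.4.** *Let $\theta^\dagger\in\Theta_\star$, and let Assumption 2 hold on a closed ball around $\theta^\dagger$. Suppose that $\sum_n\gamma_n^2\log n<\infty$, or that $\theta^\dagger$ is isolated in $\Theta_\star$. For every $\varrho>0$ there is a neighborhood $\mathcal U$ of $\theta^\dagger$ with the following property. For all large $m$, given $\theta_m\in\mathcal U$, with probability at least $1-2/m$ the later iterates stay in $\mathbb B(\theta^\dagger,\varrho)$ and converge to a point of $\Theta_\star$.*

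**Remark 1 (Estimable targets).** Suppose that a $C^1$ target is not estimable. Then some bounded sequence $\theta^{(j)}$ has $|\psi(\theta^{(j)})-\psi(\theta_\star)|>j\sqrt{L(\theta^{(j)})}$. Samples of size at most $1/L(\theta^{(j)})$ cannot reliably distinguish $\theta^{(j)}$ from $\theta_\star$. By Le Cam's two-point argument, no estimator of $\psi$ is root-$N$ consistent uniformly on compact sets. Hence every $C^1$ target that has such an estimator is estimable.

**Remark 2 (Coordinates).** If the $j$-th coordinate is estimable, then (3) reads $\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma_N/2}$. The other coordinates may be unidentified.

**Remark 3 (Asymptotics).** The model, $p$ and $\theta_\star$ are fixed as $N\to\infty$. We do not claim uniformity in $\theta_\star$.

### 3.1 Quantifying the price of singularity

For an integer $k\ge2$, consider the model

$$Y\sim N_2(\mu(\theta),I),\qquad \mu(\theta)=(ue^{-v},\,v^k),\qquad\theta=(u,v),\qquad\theta_\star=0.\tag{9}$$

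It is analytic and has $\Theta_\star=\{0\}$. Assumption 2 holds with $\beta=1-1/(2k)$, so that $1/(2\beta)=k/(2k-1)$.

**Theorem 3.5.** *In model (9), run SGD from time $0$ with $v_0\ne0$ and any schedule (4). There is an event of positive probability on which $\theta_n\to0$, and conditionally on which the following hold.*

*(i) The target $\psi=\mu_1+\mu_2$ is estimable and has $\|\nabla\psi(0)\|=1$. If $a>1/(2\beta)$, the coverage of $C_N(\psi)$ tends to zero.*

*(ii) For the coordinate $\psi=v$, which is not estimable, the coverage of $C_N(\psi)$ tends to zero.*

*(iii) Let $\bar\theta_N=N^{-1}\sum_{n=1}^N\theta_n$. For some $c>0$ and all large $N$, both $\|\mu(\theta_N)-\mu(\theta_\star)\|$ and $\|\mu(\bar\theta_N)-\mu(\theta_\star)\|$ exceed $cN^{-k/(4k-3)}$.*

By (i), the threshold $1/(2\beta)$ is sharp for these values of $\beta$. Letting $k$ grow, no exponent $a>1/2$ works for all analytic models. By (ii), estimability cannot be dropped, even when the true parameter is unique.

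By (iii), averaged SGD already loses the root-$N$ rate at $k=2$. Moreover, $k/(4k-3)\to1/4$. In the worst case over analytic models, averaging therefore does not improve the exponent attained by (3).

## 4 Concrete Method and Implementation

The procedure needs one gradient evaluation beyond training.

**Algorithm 1** Inference with one-pass SGD in a singular model.

> **Input:** data stream of length $N$, initial point, $\gamma_1>0$, target $\psi$, level $\alpha$.
>
> 1. Run (2) with $\gamma_n=\gamma_1n^{-1/2}(1+\log n)^{-2}$.
> 2. Evaluate $\psi(\theta_N)$ and $\nabla\psi(\theta_N)$.
>
> **Output:** $\psi(\theta_N)\pm z_{\alpha/2}\sqrt{\gamma_N/2}\,\|\nabla\psi(\theta_N)\|$.

### 4.1 Selecting the learning rate

The schedule in Algorithm 1 has $a=1/2$ and $\sum_n\gamma_n^2\log n<\infty$. It thus meets the requirements of both Theorem 3.2 and Proposition 3.4 in every analytic model. If an upper bound on $\beta$ is known, any $a<1/(2\beta)$ may be used. When $\beta=1/2$, this gives width $N^{-1/2+\epsilon}$ for any small $\epsilon>0$.

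### 4.2 Other implementation details

**Mini-batches.** A batch of fixed size $B$ can be treated as one observation whose log-likelihood is a sum. If gradients are averaged over the batch, replace $\gamma_N$ by $\gamma_N/B$ in (3).

**Squared loss.** Under Gaussian noise with variance $\sigma^2$, SGD on half the squared error is likelihood SGD with learning rate $\sigma^2\gamma_n$. The width in (3) is then multiplied by $\sigma$, or by a consistent estimate of it.

## 5 Application to Neural Networks

Let the output $g(x,\theta)\in\mathbb R^d$ of a network be the natural parameter of an exponential family. With respect to a base measure,

$$f(y\mid x,\theta)=\exp\{y^\top g(x,\theta)-\Phi(g(x,\theta))\}.\tag{10}$$

We assume that $\Phi$ is finite on $\mathbb R^d$, with positive definite Hessian. Examples are Gaussian, logistic and Poisson outputs, and multinomial outputs with a reference class.

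**Theorem 5.1.** *Suppose that model (10) is well specified, that $g$ is real-analytic on $\mathbb R^q\times\mathbb R^p$, and that $X$ has compact support $S$. Let $S'=S$ or, if $S$ has nonempty interior, let $S'$ be any compact subset of $\mathbb R^q$. Then Assumption 1 holds, $L$ is real-analytic, and each component of $g(x,\cdot)$ is estimable for $x\in S'$. Conditionally on any admissible event,*

$$\sup_{x\in S'}\Big\|g(x,\theta_N)-g(x,\theta_\star)-\sqrt{\gamma_N/2}\;\nabla g(x,\theta_N)^\top W_N\Big\|=o_P(\sqrt{\gamma_N}).$$

The theorem applies at any fixed depth and width to networks built from tanh, sigmoid, softplus, GELU and softmax attention. If each output has its own bias parameter, then $\|\nabla g_i(x,\theta)\|\ge1$, and the gradient condition of Corollary 3.3 is automatic.

The error of the trained network is thus asymptotically a Gaussian process in $x$. Its covariance is $\gamma_N/2$ times $\nabla g(x,\theta_N)^\top\nabla g(x',\theta_N)$, the neural tangent kernel (Jacot et al., 2018) at the trained weights. No infinite-width limit is involved.

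## 6 Concluding Remarks

In well-specified analytic models, on bounded runs that reach the optimal risk, a slowly decaying learning rate determines the asymptotic distribution of SGD for all estimable targets. The singularities affect how fast the learning rate may decay, but they do not affect the form of the interval.

Our results do not cover misspecified models, ReLU activations or growing dimension. We have not studied finite-sample coverage, which may be poor in nearly singular models. It would also be useful to choose $a$ from the data, so that the width adapts to $\beta$.

# Appendix

## A A general result on SGD near the true parameters

We cut the run into windows that end when a path leaves a small ball or a time limit expires. This device appears in the saddle-point analysis of Fang, Lin and Zhang (2019). Here the information identity lets the radius be of order $\sqrt{\gamma_n\log n}$, even for long windows.

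Fix $K$ and $\beta$ as in Assumption 2. Increasing $\beta$ weakens that assumption. We may therefore take $\beta>1/2$, preserving $a<1/(2\beta)$ when it is assumed. The lemmas below hold for every $a\in(0,1)$. Constants $C,c>0$ and the meaning of “large” depend only on the model, $K$, $\beta$ and the schedule.

Let $\mathcal F_n$ be generated by the first $n$ observations, and put

$$r_n=24\sqrt{p\gamma_n\log n},\qquad t_n=n\gamma_n,\qquad \kappa_n=r_n+\frac1{t_n},$$

$$s(m,n)=\sum_{i=m+1}^n\gamma_i,\qquad V_n=\min_{\mathbb B(\theta_n,r_n)}L.$$

For large $n$, the sequences $\gamma_n,r_n,\kappa_n$ decrease to zero. Each falls by a factor of at most $2$ between $n$ and $2n$.

**Lemma A.1.** *On any ball, $\|\nabla L\|\le C\sqrt L$, the function $\sqrt L$ is Lipschitz, and $\|\nabla^2L-F\|\le C\sqrt L$.*

*Proof.* Let $M$ bound $\|\nabla L\|$ and $\|\nabla^2L\|$ on the ball enlarged by one unit. Then
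$$0\le L(\theta-\nabla L(\theta)/M)\le L(\theta)-\|\nabla L(\theta)\|^2/(2M).$$
This proves the first claim. The second follows by bounding the gradient of $\sqrt{L+\epsilon}$ and letting $\epsilon\downarrow0$.

For the third, let $D=\nabla^2\ell(\theta)-\nabla\ell(\theta)\nabla\ell(\theta)^\top$, so that $\mathrm E_\theta D=0$. Write $f_\star,f_\theta$ for the joint densities of $(Y,X)$. By Cauchy–Schwarz,

$$\|\mathrm ED\|^2=\Big\|\int D\,(f_\star-f_\theta)\Big\|^2\le2\big(\mathrm E\|D\|^2+\mathrm E_\theta\|D\|^2\big)\int\big(\sqrt{f_\star}-\sqrt{f_\theta}\big)^2.$$

The last integral is at most the Kullback–Leibler divergence $L(\theta)$. □

By compactness, we can choose $\delta>0$ so that, within distance $\delta$ of $K_0=K\cap\{L\le\delta\}$,

$$2L\le L^\beta\le C\|\nabla L\|.\tag{11}$$

Given a time $m$, write $r=r_m$, $\kappa=\kappa_m$, $H=F(\theta_m)\succeq0$ and $\eta=\kappa+\sqrt{L(\theta_m)}$. Define the convex quadratic

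$$Q(\theta)=L(\theta_m)+\nabla L(\theta_m)^\top(\theta-\theta_m)+\tfrac12(\theta-\theta_m)^\top H(\theta-\theta_m).$$

By Lemma A.1 and Taylor's theorem, there is $C_0\ge1$ such that, if $\theta_m\in K_0$, then on $\mathbb B(\theta_m,15r)$,

$$\|F-H\|\le C_0\eta,\qquad\|\nabla L-\nabla Q\|\le C_0\eta r,\qquad|L-Q|\le C_0\eta r^2.\tag{12}$$

Set $c_0=1/(8C_0)$. Let $\sigma$ be the first $n>m$ with $\theta_n\notin\mathbb B(\theta_m,15r)$, and let $\xi_i=\nabla\ell(\theta_{i-1};Y_i,X_i)-\nabla L(\theta_{i-1})$. Define

$$\Pi_{i,n}=\prod_{j=i+1}^n(I-\gamma_jH),\qquad w_n=-\sum_{i=m+1}^n\gamma_i\Pi_{i,n}\,\xi_i\,\mathbf 1\{i\le\sigma\}.$$

For large $m$ and $\theta_m\in K_0$, we have $0\preceq I-\gamma_jH\preceq I$ for all $j>m$.

**Lemma A.2.** *Let $m$ be large and $\theta_m\in K_0$. Let $m'\in(m,2m]$ be $\mathcal F_m$-measurable, with $\eta\,s(m,m')\le2c_0$. Then*

$$P\Big(\max_{m<n\le m'}\|w_n\|>r/4\;\Big|\;\mathcal F_m\Big)\le m^{-2}.$$

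*Proof.* Condition on $\mathcal F_m$. Fix $n\le m'$ and a unit eigenvector $e$ of $H$ with eigenvalue $\lambda$. Put $\pi_i=\prod_{j=i+1}^n(1-\gamma_j\lambda)$. Then $e^\top w_n$ is the sum of the martingale differences $D_i=-\gamma_i\pi_ie^\top\xi_i\mathbf 1\{i\le\sigma\}$.

By (12), $\mathrm E[D_i^2\mid\mathcal F_{i-1}]\le\nu_i$, where $\nu_i=\gamma_i^2\pi_i^2(\lambda+C_0\eta)$. Since $\gamma_i\lambda\pi_i=\pi_i-\pi_{i-1}$,

$$\sum_i\nu_i\le\gamma_m\big(1+C_0\eta\,s(m,n)\big)\le2\gamma_m.$$

This bound does not depend on $\lambda$.

Let $h=\sqrt{\gamma_m/\log m}$. The inequality $\exp(x)\le1+x+x^2$ for $x\le1$ gives
$$\mathrm E[\exp(\min(D_i,h)/h)\mid\mathcal F_{i-1}]\le\exp(\nu_i/h^2).$$
Since $r/(4\sqrt p)=6h\log m$, Markov's inequality yields

$$P\Big(\sum_i\min(D_i,h)>\frac r{4\sqrt p}\Big)\le m^2\cdot m^{-6}.$$

A union bound over $n$, an orthonormal eigenbasis and both signs gives $2pm^{-3}$.

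The truncation has no effect unless $\gamma_m\|\xi_i\|\mathbf 1\{i\le\sigma\}>h$ for some $i\in(m,2m]$. By the moment bound of order $2j$, this has probability at most $C_jm(\gamma_m\log m)^j$. For a large fixed $j$, this is at most $m^{-3}$. □

Now suppose that $m$ is large and $\theta_m\in K_0$. Run gradient descent on $Q$:
$$y_m=\theta_m,\qquad y_n=y_{n-1}-\gamma_n\nabla Q(y_{n-1}).$$
Let $m'$ be the first $n>m$ at which $\|y_n-\theta_m\|\ge4r$ or $\eta\,s(m,n)\ge c_0$. Call the window $[m,m']$ *moving* if the first condition holds at $m'$, and *resting* otherwise. Put $\tau=s(m,m')$.

The time $m'$ is $\mathcal F_m$-measurable. It is at most $2m$, since $\eta\,s(m,2m)\ge\gamma_{2m}/\gamma_m\ge1/2$. For large $m$, each step of $y_n$ has length at most $\gamma_m\|\nabla L(\theta_m)\|\le r$, and $\gamma_m\eta\le c_0$. Therefore

$$\|y_n-\theta_m\|\le5r\quad(m\le n\le m'),\qquad C_0\eta\tau\le1/4.\tag{13}$$

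Call $m$ *good* if $\theta_m\notin K_0$ or $\max_{m<n\le m'}\|w_n\|\le r/4$. Let $G_m$ be the event that all times from $m$ on are good. By Lemma A.2, $P(G_m\mid\mathcal F_m)\ge1-2/m$ for large $m$. In particular, almost surely some $G_m$ occurs.

**Lemma A.3.** *Let $m$ be large and good, with $\theta_m\in K_0$. Then:*

*(a) $\|\theta_n-\theta_m\|\le6r$ for $m\le n\le m'$.*

*(b) $V_{m'}^\beta+r\kappa\le Cr/\tau$.*

*(c) In a moving window, $V_{m'}\le V_m-r^2/\tau$.*

*(d) In a resting window, $V_{m'}^\beta\le Cr\kappa$, $\ 1/\tau\le C\kappa$, and $V_{m'}\le V_m+Cr^2\kappa$.*

*Proof.* We have
$$\theta_n-y_n=(I-\gamma_nH)(\theta_{n-1}-y_{n-1})-\gamma_n\xi_n-\gamma_n(\nabla L-\nabla Q)(\theta_{n-1}).$$
For $n\le\min(\sigma,m')$, (12) and (13) give
$$\|\theta_n-y_n\|\le r/4+C_0\eta r\tau\le r/2.$$
Hence $\sigma>m'$, and (a) holds. Write $y=y_{m'}$. Since $r/2\le r_{m'}$, we also get $V_{m'}\le L(y)$.

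In an eigenbasis of $H$, each coordinate of $\nabla Q(y_n)=\Pi_{m,n}\nabla L(\theta_m)$ keeps its sign and does not grow. Summing the steps gives $\tau\|\nabla Q(y)\|\le\|y-\theta_m\|\le5r$. By (12) and (13), $\|\nabla L(y)\|\le6r/\tau$. Then (11) gives

$$L(y)^\beta\le Cr/\tau.\tag{14}$$

Together with $\kappa\le\eta\le2c_0/\tau$, this proves (b).

Let $z\in\mathbb B(\theta_m,r)$ attain $V_m$. Because $Q$ is convex and $\gamma_n\|H\|\le1$, the values $Q(y_n)$ are nonincreasing, and
$$2\gamma_n\big(Q(y_n)-Q(z)\big)\le\|y_{n-1}-z\|^2-\|y_n-z\|^2.$$
Summing gives $2\tau(Q(y)-Q(z))\le r^2-\|y-z\|^2$. Replacing $Q$ by $L$ at $y$ and $z$ costs at most $2C_0\eta r^2\le r^2/(2\tau)$. Thus

$$L(y)\le V_m+\frac{2r^2-\|y-z\|^2}{2\tau}.\tag{15}$$

In a moving window $\|y-z\|\ge3r$, which proves (c).

In a resting window $1/\tau\le\eta/c_0$. Since $\sqrt L$ is Lipschitz, $\eta\le C\kappa+\sqrt{L(y)}$. So (14) gives
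$$L(y)^\beta\le Cr\kappa+Cr\sqrt{L(y)}\le C'r\kappa+L(y).$$
By (11), the last term is at most $L(y)^\beta/2$. Hence $L(y)\le L(y)^\beta\le Cr\kappa\le C\kappa^2$. It follows that $\eta\le C\kappa$ and $1/\tau\le C\kappa$. With (15), this proves (d). □

Starting from a large $m_0$, chain the windows by setting $m_{j+1}=m_j'$. Define
$$\omega_n=(r_n\kappa_n)^{1/\beta}+t_n^{-1/(2\beta-1)}.$$

**Lemma A.4.** *There is a constant $C_1$ with the following property. Let $\Lambda=\max(C_1,V_{m_0}/\omega_{m_0})$. On $G_{m_0}$, if $\theta_{m_0},\dots,\theta_{m_j}\in K_0$, then for $m_0\le n\le m_{j+1}$,*

$$\min_{\mathbb B(\theta_n,14r_n)}L\le C\Lambda\omega_n,\qquad L(\theta_n)\le C(\Lambda\omega_n+r_n^2).$$

*Proof.* We show by induction that $V_{m_i}\le\Lambda\omega_{m_i}$. Consider a window $[m,m']$. The increments of $\log\omega_n$ are $O(1/n)$, and $\tau\ge(m'-m)\gamma_{m'}$. Therefore

$$\omega_m-\omega_{m'}\le C\omega_{m'}\frac{m'-m}m\le C'\omega_{m'}\frac\tau{t_{m'}}\le C'\tau\,\omega_{m'}^{2\beta}.$$

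Suppose that $V_m\le\Lambda\omega_m$ but $V_{m'}>\Lambda\omega_{m'}$. If $C_1$ is large, Lemma A.3(d) rules out a resting window. Parts (b) and (c) then give

$$V_{m'}\le V_m-c\tau V_{m'}^{2\beta}\le\Lambda\omega_{m'}+(C'\Lambda-c\Lambda^{2\beta})\,\tau\,\omega_{m'}^{2\beta}.$$

Since $2\beta>1$, this is a contradiction when $C_1$ is large.

The first claim now follows from Lemma A.3(a), because $7r_{m_i}\le14r_n$ for $m_i\le n\le m_{i+1}$. The second follows because $\sqrt L$ is Lipschitz. □

## B Results for Section 3

**Proof of Theorem 3.1.** Almost surely on $\Omega_K$, there is a large $m_0$ such that $G_{m_0}$ occurs and $\theta_n\in K_0$ for all $n\ge m_0$. Lemma A.4 then applies at all later times.

Up to constants and logarithmic factors, $\omega_n$ is bounded by
$$n^{-a/\beta}+n^{-(1-a/2)/\beta}+n^{-(1-a)/(2\beta-1)}.$$
The three exponents exceed $a$ because, respectively, $\beta<1$, $\ a(\beta+1/2)\le2a\beta<1$, and $2a\beta<1$. So $\omega_n=o(\gamma_n^{1+\varepsilon})$ for some $\varepsilon\in(0,1)$. Finally, $14r_N=336\sqrt{p\gamma_N\log N}$. □

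**Proof of Theorem 3.2.** For large $N$, let $m=m(N)$ be the largest integer with $s:=s(m,N)\ge(\log N)^2$. Then $s\sim(\log N)^2$, $m/N\to1$ and $\gamma_m/\gamma_N\to1$. Use the notation of Appendix A at this time $m$, write $\Pi=\Pi_{m,N}$, and set

$$W_N=\sqrt{2/\gamma_N}\;w_N+\Pi\zeta.$$

This definition does not involve $K$. In case 1 of admissibility, $P(\Omega_0\setminus\Omega_K)$ is arbitrarily small when $K$ is a large ball. It therefore suffices to treat case 2.

Let $B_N\in\mathcal F_m$ be the event that $\theta_m\in K_0$ and that some $z\in\mathbb B(\theta_m,14r)$ has $L(z)\le\gamma_m^{1+\varepsilon}$. By Theorem 3.1, $P(\Omega_0\setminus B_N)\to0$. All estimates below are uniform on $B_N$.

*Step 1: linearization.* On $\mathbb B(\theta_m,30r)$, Lemma A.1 gives

$$\sqrt L+\|\nabla L\|+\|\nabla^2L-H\|+\|F-H\|\le Cr.\tag{16}$$

In particular $\eta s\to0$, so Lemma A.2 applies with $m'=N$. Also $\|\nabla L(z)\|\le C\gamma_m^{(1+\varepsilon)/2}$. On the same ball, therefore,
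$$\nabla L(\theta)=H(\theta-z)+O(\gamma_m^{(1+\varepsilon)/2}).$$
Since $s\gamma_m^{\varepsilon/2}\to0$, we obtain, for $m\le n\le\min(\sigma,N)$,

$$\theta_n=z+\Pi_{m,n}(\theta_m-z)+w_n+o(\sqrt{\gamma_N}).\tag{17}$$

If $\max_{m<n\le N}\|w_n\|\le r/4$, then (17) gives $\|\theta_n-\theta_m\|\le14r+r/4+o(r)<15r$. Hence $\sigma>N$ with conditional probability at least $1-m^{-2}$.

*Step 2: proof of (ii).* When $\sigma>N$, (17) gives
$$\theta_N^\circ=z+\Pi d+o(\sqrt{\gamma_N}),\qquad d=\theta_m-z-\sqrt{\gamma_N/2}\,\zeta.$$
With probability tending to one, $\|d\|\le15r$. Moreover,
$$\|\Pi H\Pi\|\le\max_{\lambda\ge0}\lambda e^{-2\lambda s}\le1/s.$$
By Taylor's theorem and (16),

$$L(z+\Pi d)\le\gamma_m^{1+\varepsilon}+C\gamma_m^{(1+\varepsilon)/2}r+Cr^2/s+Cr^3=o(\gamma_N).$$

Since $\sqrt L$ is Lipschitz, (ii) follows.

*Step 3: conditional normality.* Fix $\nu\in\mathbb R^p$. Write $\sqrt{2/\gamma_N}\,\nu^\top w_N=\sum_iD_i$, where
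$$D_i=-\sqrt{2/\gamma_N}\;\gamma_i\,\nu^\top\Pi_{i,N}\,\xi_i\,\mathbf 1\{i\le\sigma\}.$$
By (16), $\mathrm{Cov}(\xi_i\mid\mathcal F_{i-1})=H+O(r)$ for $i\le\sigma$. We also have
$$\Pi_{i,N}^2-\Pi_{i-1,N}^2=(2\gamma_iH-\gamma_i^2H^2)\,\Pi_{i,N}^2.$$
Now $\gamma_i/\gamma_N\to1$ uniformly in $m<i\le N$, and $rs\to0$. On $\{\sigma>N\}$, telescoping therefore gives

$$\sum_i\mathrm E[D_i^2\mid\mathcal F_{i-1}]=\|\nu\|^2-\|\Pi\nu\|^2+o(1).$$

Furthermore, $\sum_i\mathrm E[|D_i|^3\mid\mathcal F_m]\le Cs\sqrt{\gamma_N}\to0$.

We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). If the summed conditional variances converge in probability to a constant, and the summed third absolute moments vanish, then the sum is asymptotically centered normal with that variance.

The law of $W_N$ given $\mathcal F_m$ depends only on $\theta_m$. Take any sequence of values of $\theta_m$ allowed by $B_N$, and pass to a subsequence along which $\theta_m$ and $\Pi$ converge. The theorem applies along this subsequence, and the independent term $\nu^\top\Pi\zeta$ supplies the missing variance $\|\Pi\nu\|^2$. So the conditional law of $W_N$ tends to $N_p(0,I)$. Since the sequence was arbitrary,

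$$\mathrm E[\phi(\theta_m,W_N)-\phi(\theta_m,\zeta)\mid\mathcal F_m]\to0\quad\text{uniformly on }B_N.\tag{18}$$

*Step 4: proof of (i).* By martingale convergence and $P(\Omega_0\setminus B_N)\to0$,
$$\mathrm E\big|\mathbf 1_{\Omega_0}-P(\Omega_0\mid\mathcal F_m)\mathbf 1_{B_N}\big|\to0.$$
Thus (18) gives (i) with $\theta_m$ in place of $\theta_N$. By Step 1, $\theta_N-\theta_m\to0$ in probability on $\Omega_0$. All the vectors involved are tight there, so continuity of $\phi$ completes the proof. □

**Proof of Corollary 3.3.** By estimability and Theorem 3.2(ii), $\psi(\theta_N^\circ)-\psi(\theta_\star)=o_P(\sqrt{\gamma_N})$. A first-order expansion between $\theta_N^\circ$ and $\theta_N$ gives (7).

For (8), expand $L$ to second order at $\theta_N^\circ$. By Lemma A.1, the gradient there is $o_P(\sqrt{\gamma_N})$, and the Hessian is $F(\theta_N)+o_P(1)$.

For coverage, fix $\epsilon>0$ and let $e(\theta)=\nabla\psi(\theta)/\max(\|\nabla\psi(\theta)\|,\epsilon)$, which is continuous. When $\|\nabla\psi(\theta_N)\|\ge\epsilon$, the studentized error equals $e(\theta_N)^\top W_N+o_P(1)$. On the same event, $e(\theta_N)^\top\zeta$ is standard normal given the data. Apply Theorem 3.2(i) and let $\epsilon\downarrow0$. □

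**Proof of Proposition 3.4.** Take $K$ to be the given ball, and increase $\beta$ if needed so that $\beta\ge2/3$. Shrink $\varrho$ so that $\mathbb B(\theta^\dagger,\varrho)\subseteq K_0$. Rename the starting time $m_0$, and work on $G_{m_0}$.

Suppose first that $\sum_n\gamma_n^2\log n<\infty$. We adapt the finite-length argument of Łojasiewicz (see Absil et al., 2005). Let $U_n=V_n+(r_n\kappa_n)^{1/\beta}$.

In a moving window, Lemma A.3(b,c) gives $U_m\ge U_{m'}(1+crU_{m'}^{\beta-1})$. Since $\beta\ge2/3$, we have $U_{m'}^{1-\beta}\ge r_{m'}^{2(1-\beta)/\beta}\ge r/2$. So $rU_{m'}^{\beta-1}\le2$, and
$$U_m^{1-\beta}\ge U_{m'}^{1-\beta}+c'r.$$

In a resting window, Lemma A.3(d) and concavity give
$$U_{m'}^{1-\beta}\le U_m^{1-\beta}+Cr^2\kappa/U_m^\beta\le U_m^{1-\beta}+Cr,\qquad r\le Cr\kappa\tau.$$

In both cases,
$$r_m\le C\big(U_m^{1-\beta}-U_{m'}^{1-\beta}\big)+C'\sum_{n=m+1}^{m'}\gamma_nr_n\kappa_n.$$
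As long as the windows start in $K_0$, summing gives

$$\sum_jr_{m_j}\le CU_{m_0}^{1-\beta}+C'\sum_{n>m_0}\big(\gamma_nr_n^2+r_n/n\big).$$

The series converges. For small $\mathcal U\subseteq\mathbb B(\theta^\dagger,\varrho/2)$ and large $m_0$, the right side is below $\varrho/12$. By Lemma A.3(a) and induction, the iterates stay in $\mathbb B(\theta^\dagger,\varrho)$ and converge. By Lemma A.4, the limit lies in $\Theta_\star$.

Suppose instead that $\theta^\dagger$ is isolated. Shrink $\varrho$ so that $\theta^\dagger$ is the only zero of $L$ in $\mathbb B(\theta^\dagger,\varrho)$. As long as the windows start in $K_0$, Lemma A.3(c,d) gives
$$V_{m_j}\le\max\{V_{m_0},\,C(r_{m_0}\kappa_{m_0})^{1/\beta}\}.$$
For small $\mathcal U$ and large $m_0$, the values $L(\theta_{m_j})$ therefore stay below the minimum of $L$ on the shell $\varrho/3\le\|\theta-\theta^\dagger\|\le2\varrho/3$. A window moves the iterate by at most $6r_{m_0}<\varrho/3$, so it cannot cross the shell. Hence every $\theta_{m_j}$ lies within $\varrho/3$ of $\theta^\dagger$. Lemma A.4 gives $L(\theta_n)\to0$, and so $\theta_n\to\theta^\dagger$. □

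## C Results for Section 3.1

The example exploits the drift of SGD toward flatter regions, described for label noise by Blanc et al. (2020). In model (9), this drift can be isolated exactly.

The risk is $L=(u^2e^{-2v}+v^{2k})/2$. We have $\partial_uL=ue^{-2v}$ and $\partial_vL+u\,\partial_uL=kv^{2k-1}$. So $|u|+|v|^{2k-1}\le C\|\nabla L\|$ near zero, which gives (5) with $\beta=1-1/(2k)$.

**Proof of Theorem 3.5.** Let
$$d_n=\gamma_n^{1/(2k-1)}+t_n^{-1/(2k-2)},\qquad D_n=c_2d_n,$$
where $c_2>0$ is small. We show that, with positive probability, $\theta_n\to0$ and $v_n\ge D_n/2$ for all large $n$.

*Step 1: an exact recursion.* The coordinates $Y_{n,1},Y_{n,2}$ are independent standard normals. Put
$$h_n=v_n+u_n^2/2,\qquad R_n=e^{-v_{n-1}}\big(u_{n-1}e^{-v_{n-1}}-Y_{n,1}\big).$$
The updates are
$$u_n=u_{n-1}-\gamma_nR_n,\qquad v_n=v_{n-1}+\gamma_nu_{n-1}R_n-\gamma_nkv_{n-1}^{k-1}\big(v_{n-1}^k-Y_{n,2}\big).$$
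Hence

$$h_n=h_{n-1}+\tfrac12\gamma_n^2R_n^2-\gamma_nkv_{n-1}^{k-1}\big(v_{n-1}^k-Y_{n,2}\big).\tag{19}$$

*Step 2: a barrier.* Call a time $n$ *low* if $D_n<h_n\le2D_n$ and $u_n^2\le D_n$. At such a time, $0<v_n\le2D_n$.

Fix a large $j$ and put $\lambda=\gamma_j^{-1/2}$. For $n>j$ we have $\lambda\gamma_n\le\sqrt{\gamma_n}\le D_{n-1}$. If $n-1$ is low, then $R_n$ is conditionally Gaussian with variance at least $3/4$. Thus
$$\mathrm E\big[e^{-\lambda\gamma_n^2R_n^2/2}\mid\mathcal F_{n-1}\big]\le(1+3\lambda\gamma_n^2/4)^{-1/2}\le e^{-\lambda\gamma_n^2/4}.$$
By (19), with $C_k$ depending only on $k$,

$$\lambda^{-1}\log\mathrm E\big[e^{-\lambda(h_n-h_{n-1})}\mid\mathcal F_{n-1}\big]\le-\gamma_n^2/4+C_k\gamma_nD_{n-1}^{2k-1}.\tag{20}$$

For large $n$, with $C,c$ independent of $c_2$,
$$\gamma_nD_{n-1}^{2k-1}\le Cc_2^{2k-1}(\gamma_n^2+d_n/n),\qquad D_{n-1}-D_n\ge c\,c_2\,d_n/n.$$
Choose $c_2$ so small that the right side of (20) is at most $D_{n-1}-D_n$. Then $e^{-\lambda(h_n-D_n)}$, started at $j$ and stopped at the first time that is not low, is a supermartingale.

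Let $E_j$ be the event that $j$ is low, that $h_j\ge3D_j/2$, and that $h_n\le D_n$ at this stopping time. By the maximal inequality,
$$P(E_j\mid\mathcal F_j)\le e^{-\lambda D_j/2}\le\exp(-c_2\gamma_j^{-1/6}/2).$$
These bounds are summable in $j$.

*Step 3: staying above the barrier.* If $v_{n-1}\ne0$, then $\theta_n$ is an invertible affine function of $Y_n$. So each $\theta_m$ with $m\ge1$ has an everywhere positive density. Fix a large $m$, and condition on the event
$$2D_m<h_m<3D_m,\qquad u_m^2<\gamma_m,$$
which has positive probability. On it, $V_m\le L(0,v_m)\le(3D_m)^{2k}\le C\omega_m$.

With conditional probability at least $1/2$, the event $G_m$ occurs, no $E_j$ with $j\ge m$ occurs, and $|Y_{n,2}|\le\log n$ for all $n>m$. The intersection of all these events is the event claimed in the theorem.

On this event, the proof of Proposition 3.4 shows that $\|\theta_n\|\le1$ for $n\ge m$ and that $\theta_n\to0$. Since $\omega_n+r_n^2=o(d_n)$, Lemma A.4 gives $u_n^2\le D_n$ for all $n\ge m$.

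Whenever $h_{n-1}>D_{n-1}$, we have $0<v_{n-1}\le h_{n-1}$. Then (19) gives
$$h_n\ge\big(1-k\gamma_n(1+\log n)\big)h_{n-1}\ge3h_{n-1}/4.$$

Suppose that there is a first $n>m$ with $h_n\le D_n$. Let $j-1\ge m$ be the last earlier time at which $h_{j-1}>2D_{j-1}$. Then $h_j\ge3D_j/2$, and the times $j,\dots,n-1$ are low. So $E_j$ occurs, a contradiction. Therefore $h_n>D_n$ and $v_n\ge D_n/2$ for all $n\ge m$.

*Step 4: conclusions.* Part (ii) follows because $d_N/\sqrt{\gamma_N}\to\infty$.

For (iii), $d_n$ is at least any weighted geometric mean of its two terms. So
$$d_n\ge(\gamma_n/t_n)^{1/(4k-3)}=n^{-1/(4k-3)}.$$
Both $v_N$ and $\bar v_N$ thus eventually exceed $cN^{-1/(4k-3)}$. Since $\mu_2=v^k$, (iii) follows.

For (i), note that $|\psi|\le2\sqrt L$ and $\nabla\psi(0)=(1,0)$. If $a>k/(2k-1)$, then
$$v_N^k/\sqrt{\gamma_N}\ge c\,t_N^{-k/(2k-2)}/\sqrt{\gamma_N}\to\infty.$$
It remains to show that $u_N=O_P(\sqrt{\gamma_N})$. We have
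$$u_n=(1-\gamma_ne^{-2v_{n-1}})u_{n-1}+\gamma_ne^{-v_{n-1}}Y_{n,1}.$$
Let $x_n=\mathrm E[u_n^2\mathbf 1\{|v_i|\le1\text{ for }m\le i<n\}\mid\mathcal F_m]$. Then $x_n\le(1-c\gamma_n)x_{n-1}+C\gamma_n^2$. Since $\gamma_{n-1}-\gamma_n=o(\gamma_n^2)$, induction gives $x_n=O(\gamma_n)$. Hence $\psi(\theta_N)/\sqrt{\gamma_N}\to\infty$ in conditional probability, which proves (i). □

## D Results for Section 5

Describing a singular model through an ideal of analytic functions is a standard idea in singular learning theory (Watanabe, 2009). We use it to control pointwise error by the excess risk.

**Proof of Theorem 5.1.** The function $\Phi$ is analytic, and every moment of $Y$ is locally bounded in the natural parameter. Also $\nabla\ell=\nabla g\,(\Phi'(g)-Y)$, where $\Phi'$ is the gradient of $\Phi$. Under $\mathrm E_\theta$, the conditional mean and covariance of $Y$ are $\Phi'(g)$ and $\Phi''(g)$. Since $S$ is compact, Assumption 1 follows.

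Write $g_\star=g(X,\theta_\star)$. Then
$$L(\theta)=\mathrm E\big[\Phi(g)-\Phi(g_\star)-\Phi'(g_\star)^\top(g-g_\star)\big].$$
An analytic function of $(x,\theta)$ extends holomorphically to a complex neighborhood of any compact set. Its integral against a compactly supported finite signed measure in $x$ is therefore analytic in $\theta$, and can be differentiated under the integral. In particular, $L$ is analytic. Because $\Phi''$ is positive definite, $L\ge c\,\mathrm E\|g-g_\star\|^2$ on compact sets.

Let $\Delta(x,\theta)$ be one component of $g(x,\theta)-g(x,\theta_\star)$, and fix $\theta^\dagger\in\Theta_\star$. Let $\mathcal O$ be the ring of germs of real-analytic functions at $\theta^\dagger$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the germs $\theta\mapsto\mathrm E[h(X)\Delta(X,\theta)]$, for bounded measurable $h$. By Cauchy–Schwarz, every generator is $O(\sqrt L)$ near $\theta^\dagger$. The same then holds for every element of $\mathcal I$.

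For $j\ge1$, let $T_j(x)$ be the class of $\Delta(x,\cdot)$ in the finite-dimensional space $\mathcal O/(\mathcal I+\mathfrak m^j)$. It is a linear function of finitely many $\theta$-derivatives of $\Delta$ at $\theta^\dagger$, so it is analytic in $x$. By the definition of $\mathcal I$, we have $\mathrm E[h(X)T_j(X)]=0$ for all bounded $h$. Thus $T_j$ vanishes on $S$. If $S$ has nonempty interior, $T_j$ vanishes everywhere. In either case it vanishes on $S'$.

For a finite signed measure $\nu$ on $S'$, let $\Delta_\nu(\theta)=\int\Delta(x,\theta)\,\nu(dx)$. Its class is $\int T_j\,d\nu=0$, so $\Delta_\nu\in\mathcal I+\mathfrak m^j$ for every $j$. Krull's intersection theorem states that $\bigcap_j(\mathcal I+\mathfrak m^j)=\mathcal I$ in a Noetherian local ring (Matsumura, 1986, Theorem 8.10). Hence $\Delta_\nu=O(\sqrt L)$ near $\theta^\dagger$.

Near a point outside $\Theta_\star$, the same bound is trivial. On any compact $K$, therefore, $|\Delta_\nu|\le C_\nu\sqrt L$. Taking point masses shows that $\Delta=0$ on $S'\times\Theta_\star$. The family
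$$\big\{\Delta(\cdot,\theta)/\sqrt{L(\theta)}:\theta\in K\setminus\Theta_\star\big\}$$
is weakly bounded in $C(S')$. By the uniform boundedness principle, it is bounded in norm. Thus

$$\sup_{x\in S'}\|g(x,\theta)-g(x,\theta_\star)\|\le C\sqrt{L(\theta)},\qquad\theta\in K.$$

This proves estimability. Apply this bound at $\theta_N^\circ$, and expand $g$ to first order between $\theta_N^\circ$ and $\theta_N$, uniformly in $x\in S'$. Theorem 3.2 then gives the stated expansion. □
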